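# Learning Stochastic Demand when Steady States Are Not Isolated

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Agents revise a common forecast, confined to a compact convex subset of $\mathbb R^d$, by averaging it with noisy observations. We assume that the mean dynamics are Lipschitz and shrink two-dimensional areas at an exponential rate. Steady states may form a continuum. For each degree of smoothness up to Lipschitz derivative, we find the exact condition on the weights that guarantees almost sure convergence to a single steady state. For deterministic, nonincreasing weights with infinite sum, it reads $\sum\lambda_t^{3/2}<\infty$ when the mean map is Lipschitz or $C^1$, and $\sum\lambda_t^{(3+\alpha)/2}<\infty$ when its derivative is $\alpha$-Hölder. Whenever the condition fails, there is a planar counterexample.

*Key words:* learning, stochastic approximation, Bendixson criterion, 2-contraction, non-isolated equilibria, Cournot oligopoly.

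*JEL classification:* C62, C72, D83.

## 1. INTRODUCTION

Some producers supply a market whose demand they do not know. They share a forecast $p^t$ of a few demand parameters, act on it, observe a random outcome $F(p^t,\xi^t)$, and revise the forecast to

$$p^{t+1}=(1-\lambda_t)p^t+\lambda_tF(p^t,\xi^t).\tag{1}$$

A *steady state* is a fixed point of $f(p):=EF(p,\xi)$. There may be many, even a continuum. *Will the forecast still settle on one of them, and which weights $\lambda_t$ ensure that it does?*

Flåm and Sandsmark (2000, Theorem 1) prove almost sure convergence when

$$\sum\lambda_t=\infty,\qquad\sum\lambda_t^2<\infty,\tag{2}$$

the forecast has two components, $f$ is $C^1$ with $\operatorname{div}f<2$, and the steady states are isolated. These hypotheses exclude natural markets. Binding capacities destroy differentiability, flat stretches of profit produce arcs of steady states, and linked markets call for more than two parameters.

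We retain only the geometric content of the divergence condition: the flow of $\dot p=f(p)-p$ should shrink areas exponentially. The dimension is arbitrary, $f$ need only be Lipschitz, and nothing is assumed about the steady states. For nonincreasing weights with infinite sum, the answer is as follows.

| Regularity of $f$ | Convergence is guaranteed if and only if | For $\lambda_t=(1+t)^{-\beta}$, $0<\beta\le1$ |
|---|---|---|
| Lipschitz, or $C^1$ | $\sum\lambda_t^{3/2}<\infty$ | $\beta>2/3$ |
| $Df$ is $\alpha$-Hölder | $\sum\lambda_t^{(3+\alpha)/2}<\infty$ | $\beta>2/(3+\alpha)$ |
| $Df$ is Lipschitz | $\sum\lambda_t^2<\infty$ | $\beta>1/2$ |

"Guaranteed" means for every instance in the class, in every dimension. Theorems 1 and 2 give the exact condition for arbitrary deterministic weights and any concave modulus of continuity. Theorem 1 contains the result of Flåm and Sandsmark. Theorem 2 shows that their isolation hypothesis cannot simply be deleted.

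Two lines of earlier work are close. The first concerns area contraction. Benaïm and Hirsch (1999) use negative divergence to prove convergence of stochastic fictitious play in $2\times2$ games with countably many equilibria. Smith (1986) and Li and Muldowney (1993, 1995) extend Bendixson's criterion to $\mathbb R^d$ and prove that bounded, noise-free orbits of area-contracting $C^1$ systems converge. The property is now called 2-contraction; see Wu et al. (2022) and Matveev and Pogromsky (2026). Anikushin (2026) shows that chain recurrent points are equilibria on attractors of topological dimension at most one with trivial first cohomology. With the limit set theorem of Benaïm (1996), this places the limit set of (1) among the steady states, at least for smooth $f$. We therefore claim little novelty for part (a) of Theorem 1. These results leave open whether noise can carry the forecast back and forth along a continuum of steady states.

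The second line establishes single limits. Tadić (2015) and Dereich and Kassing (2021) treat stochastic gradients under Łojasiewicz inequalities, and the exponent $2/3$ occurs in the latter paper as a sufficient condition. Benaïm (2016) uses shadowing, an argument that can also be combined with Smith's theorem. It needs a $C^1$ field and errors that decay exponentially on the time scale of the differential equation. That suits weights of order $1/t$, but not $t^{-\beta}$ with $\beta<1$.

For nonsmooth $f$ we have no linearization or center manifold to work with. Our main tool is instead Proposition 1, which we believe to be new. It says that any round trip made of orbit segments and jumps must jump a total distance at least proportional to its diameter. Measuring chains by their summed jumps goes back to Easton (1978); see also Fathi and Pageault (2015). For differentiable $f$ we use an approximate asymptotic phase. That device, and the noise-induced drift behind our counterexample, are in the spirit of Katzenberger (1991).

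Section 2 states and proves the convergence theorem. Section 3 gives market examples and the counterexample. Section 4 admits private initial beliefs.

## 2. REPEATED REVISION OF BELIEFS

Let $\mathbb P\subset\mathbb R^d$ be compact and convex with nonempty interior. (If the interior is empty, work in the affine hull.) The map $F$ is measurable with values in $\mathbb P$. The shocks $\xi^t$ are independent and identically distributed. The weights $\lambda_t\in[0,1]$ are deterministic, with $\sum\lambda_t=\infty$. The letter $C$ denotes constants that may change from line to line.

We assume throughout that $f$ is Lipschitz. Put $h(p):=f(p)-p$, let $L>0$ be a Lipschitz constant of $h$, and let $\mathcal S:=\{h=0\}$. The forward flow $\Phi_\tau$ of $\dot p=h(p)$ preserves $\mathbb P$, because $\mathbb P$ is convex and contains $f(\mathbb P)$. Gronwall's inequality gives

$$e^{-L\tau}|h(p)|\le|h(\Phi_\tau p)|\le e^{L\tau}|h(p)|.\tag{3}$$

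Write $|u\wedge v|$ for the area of the parallelogram spanned by $u$ and $v$. The mean dynamics *shrink areas* if there are $K,c>0$ such that, for every $\tau\ge0$ and almost every $p\in\mathbb P$,

$$|D\Phi_\tau(p)u\wedge D\Phi_\tau(p)v|\le Ke^{-c\tau}|u\wedge v|\quad\text{for all }u,v.\tag{4}$$

For $d=1$ this is no restriction. For $d\ge2$ there is a simple test, classical when $f$ is smooth.

**Lemma 1.** *Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $\frac12(Df+Df^{\top})$. If, for some $c\in(0,2]$,*

$$\mu_1+\mu_2\le2-c\quad\text{almost everywhere},\tag{5}$$

*then (4) holds with $K=1$. In the plane, (5) reads $\operatorname{div}f\le2-c$.*

**Proof.** Suppose first that $f$ is smooth. The area spanned by two solutions of the variational equation has logarithmic derivative equal to the trace of $Dh$ on the plane they span. That trace is at most $\mu_1+\mu_2-2$.

In general, take a smooth probability density $\varrho$ compactly supported in the interior of $\mathbb P$, and set $f_\sigma(p):=\int f((1-\sigma)p+\sigma y)\varrho(y)\,dy$. This is a smooth self-map of $\mathbb P$. It satisfies (5), since $\mu_1+\mu_2$ is a convex, positively homogeneous function of the matrix. As $\sigma\downarrow0$, the associated time-$\tau$ maps converge uniformly to $\Phi_\tau$ with a common Lipschitz bound. By weak continuity of minors, the $2\times2$ minors of their Jacobians converge weak-$*$ in $L^\infty$. So (4) passes to the limit. □

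A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$, not identically zero. Call $f$ *$\omega$-smooth* if

$$\|Df(p)-Df(p')\|\le C\omega(|p-p'|)$$

for all $p,p'$ outside a null set. We allow $\omega(0)>0$, in which case every Lipschitz $f$ is $\omega$-smooth. The function $\Psi(r):=\int_0^r\omega$ is convex, and concavity of $\omega$ gives

$$\tfrac12r\omega(r)\le\Psi(r)\le r\omega(r),\qquad\Psi(ar)\le\max(1,a^2)\Psi(r).\tag{6}$$

Finally, divide time into *epochs* $B_n=\{t_n,\dots,t_{n+1}-1\}$. Here $t_0=0$, and each epoch ends as soon as its total weight $T_n:=\sum_{t\in B_n}\lambda_t$ reaches $1$. Thus $1\le T_n<2$. The noise received during epoch $n$ is of order

$$s_n:=\Big(\sum_{t\in B_n}\lambda_t^2\Big)^{1/2}\le\sqrt2 .$$

**Theorem 1** (Convergence to a single steady state) *Suppose $f$ is Lipschitz and the mean dynamics shrink areas. Let $p^0\in\mathbb P$ be arbitrary.*

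*(a) If $\sum\lambda_t^2<\infty$, the cluster points of $\{p^t\}$ almost surely form a connected subset of $\mathcal S$. In particular, $\{p^t\}$ converges almost surely if $\mathcal S$ is totally disconnected.*

*(b) If $f$ is $\omega$-smooth and*

$$\sum_n s_n\,\omega(s_n)<\infty,\tag{7}$$

*then $\{p^t\}$ converges almost surely to a point of $\mathcal S$, whatever the structure of $\mathcal S$.*

For $\omega\equiv1$, condition (7) is $\sum s_n<\infty$. For $\omega(r)=r$ it is $\sum\lambda_t^2<\infty$. The proof begins with three deterministic results, all under hypothesis (4).

**2.1. Round trips.** The first result is a quantitative form of Bendixson's criterion. Transporting a spanning surface by the flow is the idea of Smith (1986) and Li and Muldowney (1993). Put $\kappa:=2K/c$.

**Lemma 2.** *For every closed Lipschitz curve $\gamma:[0,1]\to\mathbb P$ and every Lipschitz $g:\mathbb P\to\mathbb R^d$,*

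$$\Big|\oint g\cdot d\gamma\Big|\le\kappa\operatorname{Lip}(g)\int_0^1|h(\gamma(s))\wedge\dot\gamma(s)|\,ds.\tag{8}$$

**Proof.** Extend $g$ by projection onto $\mathbb P$ and mollify. Neither step increases $\operatorname{Lip}(g)$, so we may assume $g$ smooth. By Stokes' theorem, the circulation of $g$ around the boundary of a Lipschitz surface is at most $2\operatorname{Lip}(g)$ times the parametrized area.

For $\sigma\in(0,1)$ and $y$ interior to $\mathbb P$, put $\tilde\gamma:=(1-\sigma)\gamma+\sigma y$. For an integer $T$, the curve $\tilde\gamma$ bounds the union of the cylinder and the cap

$$(s,\tau)\mapsto\Phi_\tau(\tilde\gamma(s)),\quad0\le\tau\le T,\qquad(s,\theta)\mapsto\Phi_T\big((1-\theta)\tilde\gamma(s)+\theta\tilde\gamma(0)\big),\quad0\le\theta\le1.$$

By Fubini's theorem, $y$ can be chosen so that, for all $T$, (4) applies at almost every parameter point of both surfaces.

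Where $\Phi_\tau$ is differentiable, the semigroup law gives $h(\Phi_\tau p)=D\Phi_\tau(p)h(p)$. So the cylinder has area at most $(K/c)\int|h(\tilde\gamma)\wedge\dot{\tilde\gamma}|$. The cap has area $O(e^{-cT})$. Let $T\to\infty$ and then $\sigma\downarrow0$. □

A *drift* is a finite forward orbit segment of $\Phi$. A *jump* is a straight segment in $\mathbb P$. A *loop* is a closed curve made of finitely many drifts and jumps, and $J(\gamma)$ denotes the total length of its jumps.

The integrand in (8) vanishes on drifts. Also, $h\cdot d\gamma=|h|\,ds$ on drifts, where $ds$ now denotes arc length. Taking $g=h$ therefore shows that every loop satisfies

$$\int_{\rm drifts}|h|\,ds\le(1+\kappa L)\int_{\rm jumps}|h|\,ds.\tag{9}$$

**Lemma 3.** *There is $C_1\ge1$ such that every loop with $\operatorname{diam}\gamma>C_1J(\gamma)$ satisfies*

$$\max_\gamma|h|\le C_1J(\gamma),\qquad\Big|\oint g\cdot d\gamma\Big|\le C_1\operatorname{Lip}(g)J(\gamma)^2\quad\text{for all Lipschitz }g.$$

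**Proof.** Write $J=J(\gamma)$, and let $m=\max_\gamma|h|$ be attained at $z$. We may assume $m>0$. Put $\rho:=\min\{m/(2L),\frac12\operatorname{diam}\gamma\}$.

The loop travels a length at least $\rho$ inside the closed ball of radius $\rho$ about $z$, and there $|h|\ge m/2$. Hence (9) gives $\frac m2(\rho-J)\le(1+\kappa L)mJ$. That is, $\rho\le C_0J$ with $C_0:=3+2\kappa L$.

If $\operatorname{diam}\gamma>2C_0J$, it follows that $m\le2LC_0J$. By (8), the circulation of $g$ is at most $\kappa\operatorname{Lip}(g)mJ$. Take $C_1:=2C_0\max(1,L,\kappa L)$. □

**Proposition 1** (No cheap round trips) *There is $\delta>0$ such that every loop satisfies $J(\gamma)\ge\delta\operatorname{diam}\gamma$.*

The proof exploits the square in Lemma 3. A loop that jumps little is so thin that we can cut out a loop of half the size that again jumps little. Repeating this drives $h$ to zero on a hyperplane chosen to avoid the zeros of $h$ on $\gamma$.

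**Proof.** Put $\eta:=1/(200C_1)$ and $\delta:=\eta/21$. Suppose a loop $\gamma:[0,1]\to\mathbb P$ has diameter $D$ and $J:=J(\gamma)<\delta D$.

*Step 1: a good hyperplane.* Choose an affine function $\ell$ with $|\nabla\ell|=1$ that maps $\gamma$ onto $[0,D]$. Let $\nu$ be the image under $\ell$ of arc length on the jumps, counted with multiplicity. It has mass $J$.

By the Hardy–Littlewood maximal inequality, the levels $s$ with $\nu([s-r,s+r])>\eta r$ for some $r>0$ have measure at most $6J/\eta$. By (3), a nonconstant drift contains no zero of $h$. So the levels at which $\gamma$ meets $\mathcal S$ have measure at most $J$.

Since $7J/\eta<D/3$, some $s\in[D/3,2D/3]$ lies in neither set. Replace $\ell$ by $\ell-s$. Then

$$\nu([-r,r])\le\eta r\ \text{ for all }r>0,\qquad h\ne0\ \text{ on }\gamma\cap\{\ell=0\}.\tag{10}$$

A *piece* is the restriction of $\gamma$ to a closed parameter interval. An *$r$-loop* is a loop $\gamma'$ with three properties:

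- it meets both hyperplanes $\ell=\pm r$;
- $J(\gamma')\le6\eta r$;
- it is a finite concatenation of pieces and of jumps contained in $\{|\ell|\ge r\}$.

The loop $\gamma$ is itself a $D/3$-loop. Lemma 3 applies to every $r$-loop, because its diameter is at least $2r>6C_1\eta r$. Steps 2 and 3 turn an $r$-loop $\gamma'$ into an $r/2$-loop.

*Step 2: a cheap way back.* The loop $\gamma'$ contains a stretch in $\{|\ell|\le r/2\}$ that runs from a point $x$ with $\ell(x)=-r/2$ to a point $y$ with $\ell(y)=r/2$. Consider the convex zones

$$Z_\pm:=\{p\in\mathbb P:r/2\le\pm\ell(p)\le r\}.$$

A *bridge* is a jump contained in one zone. A *route* is a finite concatenation of bridges and of pieces lying in $\{|\ell|\le r\}$. Its *toll* is the total length of its bridges. Define

$$\phi(p):=\min\big\{\eta r,\ \inf\{\text{tolls of routes from }y\text{ to }p\}\big\},$$

with $\inf\emptyset=\infty$. Then $\phi(y)=0$, and $\phi$ is $1$-Lipschitz on each zone. Moreover, $\phi$ is nonincreasing along routes of toll zero. In particular, it is nonincreasing along each excursion of $\gamma'$ into $\{|\ell|<r\}$.

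Take a $C^1$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-r/2,r/2]$ and to $0$ outside $(-r,r)$, with $|\chi'|\le4/r$ and $\operatorname{Lip}(\chi')\le16/r^2$. The field $g:=\phi\,\chi'(\ell)\nabla\ell$ vanishes outside the zones and on their bounding hyperplanes. Hence

$$\operatorname{Lip}(g)\le4/r+16\eta/r\le5/r.$$

At both ends of each excursion, $\chi(\ell)$ vanishes. Stieltjes integration by parts shows that the excursion contributes

$$\int\phi\,d\chi(\ell)=\int\chi(\ell)\,d(-\phi)\ge0$$

to $\oint g\cdot d\gamma'$. The excursion containing the stretch from $x$ to $y$ contributes at least $\phi(x)-\phi(y)=\phi(x)$. Lemma 3 now gives

$$\phi(x)\le C_1\frac5r(6\eta r)^2=180C_1\eta^2r<\eta r.$$

So some route leads from $y$ to $x$ with toll less than $\eta r$. The stretch itself is a route from $x$ to $y$ with toll zero.

*Step 3: pruning.* Suppose a route uses the piece with parameter interval $[a,b]$, and later one with interval $[a',b']$, and the two intervals meet. Then $a\le b'$ and $[a,b']\subset[a,b]\cup[a',b']$. Replace both pieces, and everything between them, by the piece $[a,b']$. This reduces the number of pieces and does not raise the toll.

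We may thus assume that each of our two routes uses pieces with disjoint parameter intervals. By (10), the jumps inside the pieces of either route then have total length at most $\eta r$. Joining the routes gives a loop with jump length at most $3\eta r=6\eta(r/2)$. It passes through $x$ and $y$, and its bridges lie in $\{|\ell|\ge r/2\}$. It is an $r/2$-loop.

*Step 4: conclusion.* By induction, $r$-loops exist for arbitrarily small $r$. Each contains a point with $\ell=0$, which must lie on $\gamma$. At that point $|h|\le6C_1\eta r$ by Lemma 3. Since $\gamma\cap\{\ell=0\}$ is compact, this contradicts (10). □

**2.2. Proof of Theorem 1.** Put $e_t:=F(p^t,\xi^t)-f(p^t)$. These are bounded martingale differences, and $p^{t+1}=p^t+\lambda_t(h(p^t)+e_t)$. Set

$$z_n:=p^{t_n},\qquad\varepsilon_n:=s_n^2+\max_{t\in B_n}\Big|\sum_{k=t_n}^t\lambda_ke_k\Big|.$$

Doob's inequality gives $E\varepsilon_n^2\le Cs_n^2$.

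Within epoch $n$, the orbit of $z_n$ satisfies the noise-free recursion up to a cumulative error $Cs_n^2$. The discrete Gronwall inequality therefore yields

$$|p^t-\Phi_\tau(z_n)|\le C\varepsilon_n\quad\text{for }t_n\le t\le t_{n+1},\ \ \tau=\sum_{k=t_n}^{t-1}\lambda_k.\tag{11}$$

With (3), this gives

$$\max_{t_n\le t\le t_{n+1}}|p^t-z_n|\le C(|h(z_n)|+\varepsilon_n).\tag{12}$$

Let $\Gamma$ be the path that, for each $n$, drifts from $z_n$ for time $T_n$ and then jumps to $z_{n+1}$. By (11), its $n$th jump has length at most $C\varepsilon_n$.

*Part (a).* Here $\sum\varepsilon_n^2<\infty$ almost surely. Follow $\Gamma$ from $z_0$ to $z_N$, and jump back to $z_0$. By (3), the $n$th drift contributes at least $e^{-2L}|h(z_n)|^2$ to the left side of (9). On the $n$th jump, $|h|\le C(|h(z_n)|+\varepsilon_n)$. Hence

$$\sum_{n<N}|h(z_n)|^2\le C+C\sum_{n<N}\varepsilon_n\big(|h(z_n)|+\varepsilon_n\big).$$

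Young's inequality gives $\sum|h(z_n)|^2\le C(1+\sum\varepsilon_n^2)<\infty$.

So $h(z_n)\to0$, and the right side of (12) tends to zero. The sequences $\{p^t\}$ and $\{z_n\}$ thus have the same cluster set $\Lambda\subset\mathcal S$. It is connected, because $\{z_n\}$ is bounded and $|z_{n+1}-z_n|\to0$.

*Part (b).* Since $\omega(r)/r$ is nonincreasing, (7) implies $\sum\lambda_t^2=\sum s_n^2<\infty$. So the conclusions of part (a) are available, and it suffices to show that $\{z_n\}$ converges. By (6),

$$E\Psi(\varepsilon_n)\le\Psi(s_n)\big(1+E\varepsilon_n^2/s_n^2\big)\le C\Psi(s_n).$$

Thus $\sum\Psi(\varepsilon_n)<\infty$ almost surely.

**Case $\omega(0)>0$.** Now $\sum\varepsilon_n<\infty$ almost surely. Fix $a\in\Lambda$. Follow $\Gamma$ from $z_n$ to $z_N$, jump back to $z_n$, and apply Proposition 1. Letting $N\to\infty$ along a subsequence with $z_N\to a$, we get

$$\delta\sup_{k\ge n}|z_k-z_n|\le C\sum_{k\ge n}\varepsilon_k+|z_n-a|.$$

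The right side tends to zero along the same subsequence. Hence $z_n\to a$.

**Case $\omega(0)=0$.** The derivative $A(p):=Dh(p)$ now extends continuously to $\mathbb P$, and

$$|h(p')-h(p)-A(p)(p'-p)|\le C\Psi(|p'-p|).\tag{13}$$

By continuity, (4) holds at every $p\in\mathbb P$, with $D\Phi_\tau$ read as the solution of the variational equation.

*Step 1: the shape of $\mathcal S$.* Let $a$ be a non-isolated point of $\mathcal S$, and put $A:=A(a)$. By (13), $A$ is singular. Applying (4) to $e^{\tau A}$ shows that the sum of any two eigenvalues, counted with multiplicity, has real part at most $-c$. So $0$ is a simple eigenvalue, and all others have real part at most $-c$.

Let the unit vector $v$ span $\ker A$. For $b,b'\in\mathcal S$ tending to $a$, (13) gives $A(b-b')=o(|b-b'|)$. Since $A$ is injective on $v^\perp$,

$$|b-b'|\le2|v\cdot(b-b')|\quad\text{for }b,b'\in\mathcal S\text{ near }a.\tag{14}$$

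Call a steady state *regular* if it lies on an arc in $\mathcal S$ and is not an endpoint of that arc. A compact connected set with more than one point contains arbitrarily small such sets through each of its points. Within $\mathcal S$, (14) shows that these small sets are homeomorphic to intervals. Hence, if $\Lambda$ is not a singleton, it contains a regular point.

*Step 2: an approximate phase.* Fix a regular point $a$, and a short arc in $\mathcal S$ that has $a$ in its interior. By (14), each $z\in\mathbb P$ near $a$ has a unique point $\pi(z)$ on the arc with $v\cdot\pi(z)=v\cdot z$. The map $\pi$ is $2$-Lipschitz.

Let $\Pi(z)$ be the spectral projection of $A(\pi(z))$ onto its kernel. Step 1 applies at every point of the arc, so $\Pi(z)$ is the Riesz integral of the resolvent over the circle of radius $c/2$ about $0$. It follows that

$$\|\Pi(z)-\Pi(z')\|\le C\omega(|z-z'|),\qquad\Pi(z)A(\pi(z))=0,\qquad|(I-\Pi(z))u|\le C|A(\pi(z))u|.$$

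Define $\Theta(z):=\pi(z)+\Pi(z)(z-\pi(z))$. We claim that there are $r>0$, $\theta<1$ and a norm $\|\cdot\|_*$ such that, for all $z,z'\in\mathbb P$ within $2r$ of $a$,

$$|z-\pi(z)|+|z-\Theta(z)|\le C|h(z)|,\tag{15}$$

$$\|h(\Phi_\tau z)\|_*\le\theta\|h(z)\|_*\quad\text{for }1\le\tau\le2,\tag{16}$$

$$|\Theta(z')-\Theta(z)-\Pi(z)(z'-z)|+|\Pi(z)h(z')|\le C\Psi\big(|h(z)|+|z'-z|\big).\tag{17}$$

As $z\to a$ we have $h(z)=A(z-\pi(z))+o(|z-\pi(z)|)$, with $z-\pi(z)\perp v$. This proves (15). It also shows that $h(z)$ lies within $o(|h(z)|)$ of the range of $A$.

Choose $\|\cdot\|_*$ so that $\|e^{\tau A}w\|_*\le e^{-c\tau/2}\|w\|_*$ for $w$ in that range. The function $\tau\mapsto h(\Phi_\tau z)$ solves the variational equation. So it equals $(e^{\tau A}+o(1))h(z)$ as $z\to a$, uniformly for $\tau\le2$. This proves (16) with $\theta=e^{-c/4}$.

For (17), write $b=\pi(z)$, $b'=\pi(z')$ and $\rho=|h(z)|+|z'-z|$. The four points $z,z',b,b'$ lie within $C\rho$ of each other. We have the identities

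$$\Theta(z')-\Theta(z)-\Pi(z)(z'-z)=(I-\Pi(z))(b'-b)+(\Pi(z')-\Pi(z))(z'-b'),$$

$$\Pi(z)h(z')=\Pi(z)\big[h(z')-h(b)-A(b)(z'-b)\big].$$

Since $h(b)=h(b')=0$, (13) gives $|A(b)(b'-b)|\le C\Psi(\rho)$. By (6) and (13), each of the three terms on the right is at most $C\Psi(\rho)$.

*Step 3: trapping.* Let $U$ be the open ball of radius $r$ about $a$. The martingale

$$M_N:=\sum_{k<N}\mathbf 1\{z_k\in U\}\,\Pi(z_k)\sum_{t\in B_k}\lambda_te_t$$

is bounded in $L^2$, so it converges almost surely. Put $H_k:=\|h(z_k)\|_*$, which tends to zero.

Take $n$ so large that the left side of (12) is below $r$ from epoch $n$ onward. Suppose that $z_n,\dots,z_{N-1}\in U$. For $n\le k<N$, (11) and (16) give $H_{k+1}\le\theta H_k+C\varepsilon_k$. By convexity and (6),

$$\Psi(H_{k+1})\le\theta\Psi(H_k)+C\Psi(\varepsilon_k).$$

Summing, we obtain

$$\sum_{k=n}^{N-1}\Psi(H_k)\le C\Psi(H_n)+C\sum_{k\ge n}\Psi(\varepsilon_k).$$

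Next, $z_{k+1}-z_k=\sum_{t\in B_k}\lambda_t(h(p^t)+e_t)$. Apply (17) with $z=z_k$ and $z'=p^t$ for $t_k\le t\le t_{k+1}$. Together with (12), this yields

$$|\Theta(z_{k+1})-\Theta(z_k)-(M_{k+1}-M_k)|\le C\Psi(H_k)+C\Psi(\varepsilon_k).$$

Summing again and using (15), we find $|z_N-z_n|\le R_n$, where

$$R_n:=C\sup_{k\ge n}H_k+\sup_{k\ge n}|M_k-M_n|+C\Psi(H_n)+C\sum_{k\ge n}\Psi(\varepsilon_k)\longrightarrow0.$$

Suppose $\Lambda$ meets the open ball $U'$ of radius $r/2$ about $a$. Choose a large $n$ with $z_n\in U'$ and $R_n<r/2$. By induction on $N$, the sequence never leaves $U$ again. The bound $|z_N-z_{n'}|\le R_{n'}$ then holds for all $N>n'\ge n$, so $\{z_n\}$ converges. Thus, almost surely, $\Lambda$ either misses $U'$ or is a singleton.

The balls $U'$ are deterministic, and countably many of them cover all regular points. By Step 1, $\Lambda$ is almost surely a singleton. □

**Corollary 1.** (Nonincreasing weights) *If $\lambda_t$ is nonincreasing, (7) is equivalent to $\sum_t\lambda_t^{3/2}\omega(\sqrt{\lambda_t})<\infty$. For such weights, and area-shrinking mean dynamics, $\{p^t\}$ converges almost surely to a steady state in either of two cases:*

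- *$f$ is Lipschitz and $\sum\lambda_t^{3/2}<\infty$;*
- *$Df$ is $\alpha$-Hölder, $0<\alpha\le1$, and $\sum\lambda_t^{(3+\alpha)/2}<\infty$.*

**Proof.** We have $\lambda_{t_{n+1}}\le s_n^2\le2\lambda_{t_n}$ and

$$\Psi\big(\sqrt{\lambda_{t_{n+1}}}\big)\le\sum_{t\in B_n}\lambda_t\Psi\big(\sqrt{\lambda_t}\big)\le2\Psi\big(\sqrt{\lambda_{t_n}}\big).$$

By (6), both conditions are therefore equivalent to $\sum_n\Psi(\sqrt{\lambda_{t_n}})<\infty$. Now take $\omega\equiv1$ or $\omega(r)=r^\alpha$. □

## 3. EXAMPLES

Two applications come first, followed by the instance that shows (7) to be necessary.

**3.1. Cournot oligopoly with kinks and capacities.** In the market of Flåm and Sandsmark (2000), $p=(p_1,p_2)$ forecasts the price and its slope. Take $\mathbb P\subset\mathbb R_+\times(-\infty,0)$. Each of finitely many producers has a proper, convex, lower semicontinuous cost $c_i$ with domain in $\mathbb R_+$. Producer $i$ supplies the unique $q_i(p)$ that solves $p_1+p_2q_i\in\partial c_i(q_i)$.

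With $Q(p):=\sum_iq_i(p)$, the observation is $F(p,\xi):=(P,\partial_QP)(\xi,Q(p))$, assumed to lie in $\mathbb P$. Suppose that $\bar P(Q):=EP(\xi,Q)$ is $C^2$ with $\bar P'=E\,\partial_QP$, and that each expected profit is concave in own output. Steady states then generate Cournot–Nash equilibria.

**Corollary 2.** (Convergence to one Cournot–Nash equilibrium) *In this market, suppose that*

$$\sum_i\big[\bar P'(Q(p))+q_i(p)\bar P''(Q(p))\big]^+<2|p_2|\quad\text{for all }p\in\mathbb P.\tag{18}$$

*If $\sum s_n<\infty$, for instance if $\lambda_t=1/(1+t)$, then outputs converge almost surely to a Cournot–Nash equilibrium.*

**Proof.** Write $q=q_i(p)$ and $q'=q_i(p')$. Monotonicity of $\partial c_i$ gives

$$|p_2|(q-q')^2\le(q-q')\big[(p_1-p_1')+(p_2-p_2')q'\big].$$

So $q_i$ is bounded and Lipschitz on $\mathbb P$, with $0\le\partial_1q_i\le1/|p_2|$ almost everywhere. It is constant on the line through $p$ with direction $(-q_i(p),1)$. Hence $\partial_2q_i=q_i\,\partial_1q_i$ wherever $q_i$ is differentiable.

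It follows that $f=(\bar P,\bar P')\circ Q$ is Lipschitz, and that

$$\operatorname{div}f=\sum_i(\bar P'+q_i\bar P'')\,\partial_1q_i\quad\text{almost everywhere}.$$

By (18) and compactness, (5) holds. Apply Theorem 1(b) with $\omega\equiv1$. □

For example, let a monopolist produce at no cost on $[5,6]$ and be unable to produce elsewhere. Let $P(\xi,Q)=1/Q+\xi$, with $\xi$ uniform on $[-\frac1{10},\frac1{10}]$, and take $\mathbb P=[\frac1{15},\frac3{10}]\times[-\frac1{25},-\frac1{36}]$. Condition (18) holds because $\frac1{25}<\frac2{36}$. The map $f$ has kinks, and the steady states form the arc $\{(1/Q,-1/Q^2):5\le Q\le6\}$. Two hypotheses of the original theorem fail, yet output converges.

**3.2. Many parameters.** Let $d\ge2$ be arbitrary. By Ky Fan's inequality, $\mu_1+\mu_2$ is at most the sum of the two largest singular values of $Df$. Theorem 1 therefore applies whenever that sum stays below $2-c$. In particular, suppose that $f$ factors, through Lipschitz maps, via a single real aggregate such as total supply. Then $Df$ has rank at most one, and $\operatorname{Lip}(f)<2$ suffices, however many features of demand are forecast.

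**3.3. Beliefs that never settle.** Fluctuations across a segment of steady states can push the forecast along that segment. We arrange for the push to change direction as the fluctuations shrink.

**Theorem 2.** (The condition on the weights is necessary) *Let $\omega$ be a modulus. Let $\lambda_t\in[0,1]$ satisfy $\sum\lambda_t=\infty$ and $\sum s_n\omega(s_n)=\infty$. Then there is an instance of (1) on $\mathbb P=[-1,1]^2$, with $f$ $\omega$-smooth and $\operatorname{div}f\le1$, such that the sequence starting at $p^0=0$ almost surely fails to converge. If $\sum s_n=\infty$, there is such an instance with $f$ of class $C^1$.*

**Proof.** Write $p=(x,y)$, and let the $\xi^t$ be independent fair signs. Fix a smooth $f_0:[-1,1]\to[-\frac34,\frac34]$ with $f_0'\le1$ and $f_0(x)=x$ on $[-\frac12,\frac12]$. We shall take

$$F(x,y,\xi):=\big(f_0(x)+\tfrac14w(y,\xi),\ \xi\big),\qquad|w|\le1.$$

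Then $\operatorname{div}f=f_0'\le1$.

Near any given point, $f_0(x)-x$ is either nonnegative throughout or nonpositive throughout. If $x^t$ converges, the sums

$$W_N:=\sum_{t<N}\lambda_tw(y^t,\xi^t)=4x^N-4\sum_{t<N}\lambda_t\big(f_0(x^t)-x^t\big)$$

are therefore bounded above or bounded below. So it suffices to make $\limsup W_N=+\infty$ and $\liminf W_N=-\infty$ almost surely.

If $\sum\lambda_t^2=\infty$, take $w=\xi$. Then $f$ is smooth, and the central limit theorem and the zero-one law give the required oscillation.

Assume from now on that $\sum\lambda_t^2<\infty$. The process $y^{t+1}=(1-\lambda_t)y^t+\lambda_t\xi^t$ does not depend on $w$. It tends to $0$ almost surely, by Theorem 1(a) with $d=1$. Rescale $\omega$ so that $\Psi(1)\le1$.

*Step 1: $S_N:=\sum_{t<N}\lambda_t\Psi(|y^t|)\to\infty$ almost surely.* Let $\mathcal F_t$ be generated by the shocks before time $t$. Take $n$ so large that all weights from $t_n$ onward are at most $\frac12$. For such weights, $1-\lambda\ge4^{-\lambda}$.

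Let $t\in B_{n+1}$. Given $\mathcal F_{t_n}$, the variable $y^t$ is a constant plus a weighted sum of independent signs. For $k\in B_n$, the coefficient of $\xi^k$ is

$$\lambda_k\prod_{k<j<t}(1-\lambda_j)\ge2^{-8}\lambda_k.$$

So the sum has variance at least $2^{-16}s_n^2$. Its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality and symmetry give

$$\Pr\big(|y^t|\ge2^{-9}s_n\mid\mathcal F_{t_n}\big)\ge\tfrac3{32}.$$

The variable $X_n:=\sum_{t\in B_{n+1}}\lambda_t\Psi(|y^t|)$ lies in $[0,2]$ and is $\mathcal F_{t_{n+2}}$-measurable. By (6), $E[X_n\mid\mathcal F_{t_n}]\ge\Psi(s_n)/C$. The series $\sum\Psi(s_n)$ diverges along the even or along the odd indices. Lévy's conditional Borel–Cantelli lemma, applied along those indices, gives $\sum X_n=\infty$ almost surely.

*Step 2: alternating the push.* Take $w=G(y):=\Psi(|y|)\,b(-\log|y|)$, with $G(0)=0$. The function $b:\mathbb R_+\to[-1,1]$ is determined by numbers $u_1=0$ and $u_{k+1}\ge u_k+2$. It equals $(-1)^k$ on $[u_k+1,u_{k+1}]$. On $[u_k,u_k+1]$ it changes sign by a fixed smooth profile, so $b'$ and $b''$ are bounded.

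We choose the $u_k$ recursively. Given $u_k$, the variable

$$V_k:=\sum_t\lambda_t\Psi(|y^t|)\,\mathbf 1\{|y^t|>e^{-u_k-1}\}$$

is almost surely finite, since $y^t\to0$. By Step 1, we can choose $N_k$ with

$$\Pr(S_{N_k}-2V_k<k+1)\le2^{-k}.$$

Then choose $u_{k+1}\ge u_k+2$ so large that $2N_k\Psi(e^{-u_{k+1}})\le1$. Whatever the later choices,

$$(-1)^kW_{N_k}\ge S_{N_k}-2V_k-2N_k\Psi(e^{-u_{k+1}}).$$

By the Borel–Cantelli lemma, almost surely $(-1)^kW_{N_k}\ge k$ for all large $k$.

*Step 3: smoothness.* The function $G$ is even, and for $y>0$,

$$G'(y)=\omega(y)\,b(-\log y)-\frac{\Psi(y)}y\,b'(-\log y).$$

Hence $|G'(y)|\le C\omega(|y|)$, and $G$ is Lipschitz. If $0<y<y'\le2y$, then

$$|G'(y')-G'(y)|\le\omega(y'-y)+C\omega(y)\frac{y'-y}y\le C\omega(y'-y),$$

because $\omega(r)/r$ is nonincreasing. Negative pairs are symmetric. For every other pair, $|y|$ and $|y'|$ are at most $2|y'-y|$, so the bound on $|G'|$ gives the same conclusion. Thus $f$ is $\omega$-smooth.

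Finally, suppose $\sum s_n=\infty$. Choose $r_k>0$ with $\sum_{n:\,s_n\ge r_k}s_n\ge2^k$, and put $\omega(r):=\sum_{k\ge1}2^{-k}\min(1,r/r_k)$. This modulus has $\omega(0)=0$ and $\sum s_n\omega(s_n)=\infty$. The instance built for it is of class $C^1$. □

Together with Corollary 1, this establishes the table in the introduction. For $\frac12<\beta\le\frac23$, the weights $(1+t)^{-\beta}$ satisfy (2). So there is a nonconvergent instance that meets every hypothesis of Flåm and Sandsmark's Theorem 1 except isolation of the steady states.

## 4. EXTENSIONS

Theorem 1 tolerates a summable bias. Consider an adapted process in $\mathbb P$ with

$$p^{t+1}=p^t+\lambda_t\big(h(p^t)+e_t+b_t\big),$$

where the $e_t$ are bounded martingale differences and $\sum\lambda_t|b_t|<\infty$ almost surely. In the proof, add $\sum_{t\in B_n}\lambda_t|b_t|$ to $\varepsilon_n$. This preserves (11) and the almost sure finiteness of $\sum\varepsilon_n^2$ and $\sum\Psi(\varepsilon_n)$. Replacing $e_t$ by $e_t+b_t$ in $M_N$ adds only an absolutely convergent series. Both parts of the theorem follow as before.

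Consequently, agents need not share an initial belief. Let each of $m$ agents start from some $p^{i,0}\in\mathbb P$ and update by

$$p^{i,t+1}=(1-\lambda_t)p^{i,t}+\lambda_t\tilde F(p^{1,t},\dots,p^{m,t},\xi^t).$$

Assume that $\tilde F$ takes values in $\mathbb P$ and has a Lipschitz mean. Put $f(p):=E\tilde F(p,\dots,p,\xi)$. Then

$$p^{i,t}-p^{1,t}=(p^{i,0}-p^{1,0})\prod_{k<t}(1-\lambda_k),\qquad\sum_t\lambda_t\prod_{k<t}(1-\lambda_k)\le1.$$

The first agent's belief thus follows the recursion above with a summable bias. Under the hypotheses of Theorem 1(b) on $f$ and the weights, all beliefs converge almost surely to the same steady state. This argument needs common weights, and it does not cover agents who learn at different speeds.
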